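# Cost-independent relaxations with integrality gap 2 + ε for the Prize Collecting Steiner Tree Problem with a quota

Claude

*Autonomous unpublished manuscript*

ABSTRACT

This paper studies linear relaxations of the Prize Collecting Steiner Tree Problem (PCSTP) with nonnegative edge costs and node penalties, nonnegative integer prizes, and a prize quota. Haouari, Layeb and Sherali strengthened the directed cut formulation of this problem with cover inequalities. We ask whether constraints of this kind, which depend on neither the costs nor the penalties, can guarantee a good lower bound. On graphs with $n$ nodes, the entire family of cover inequalities can leave an integrality gap of $\Omega(\sqrt n)$, whereas a lifted family has gap at most 20. Our main result is that an iterated disjunctive version has gap at most $2+\varepsilon$ on every graph. For fixed $\varepsilon>0$, this guarantee is achieved by an explicit formulation whose size is polynomial in $n$ and the total prize. In particular, the rooted $k$-minimum spanning tree problem has a polynomial-size, cost-independent relaxation with gap at most $2+\varepsilon$, even with penalties. For prizes of unrestricted magnitude, quasi-polynomial size suffices. The main result also holds for the metric prize-collecting traveling salesman problem with a quota.

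*Keywords:* Steiner tree; Valid inequalities; Extended formulations; Worst-case analysis

## 1. Introduction

Exact methods for Steiner tree problems rely on the strength of their linear programming (LP) relaxations. For the classical problem, the cut relaxation is always within a factor 2 of the optimum. This guarantee disappears as soon as the tree is required to collect a prescribed amount of prize.

We consider the following model. Let $G=(V,E)$ be a connected graph with $V=\{1,\ldots,n\}$ and root 1. Each edge $e$ has a cost $c_e\ge0$, and each node $j\ne1$ has a penalty $\gamma_j\ge0$ and an integer prize $p_j\ge0$. The total prize is $P$, and the quota $Q$ is an integer with $1\le Q\le P$. A subtree is feasible if it contains the root and its nodes have total prize at least $Q$. The *Prize Collecting Steiner Tree Problem* (**PCSTP**) is to minimize, over feasible subtrees, the edge cost plus the penalties of the omitted nodes. This is the tree analogue of the prize-collecting traveling salesman problem of Balas [1]. Unit prizes and zero penalties give the rooted $k$-minimum spanning tree problem ($k$-MST).

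Haouari et al. [2] solved large PCSTP instances with a directed cut formulation. To account for the quota, they introduced *cover inequalities*, which force the tree to leave each breadth-first ball about the root that holds too little prize. These inequalities depend only on the graph, the prizes and the quota, and they were useful in computations. This raises a question: how close to the optimum can a small system of such cost-independent constraints bring the LP bound, for all costs and penalties at once?

Much more is known about algorithms than about relaxations. Without a quota, Goemans and Williamson [3] obtained the factor 2 relative to the cut relaxation, and Johnson et al. [4] studied variants of their method. For the $k$-MST, Garg [5] obtained the factor 3, Arora and Karakostas [6] the factor $2+\varepsilon$, and Garg [7] the factor 2. A recent preprint [8] reports 1.94281. Pedrosa and Rosado [9] obtained the factor 2 with both penalties and a cardinality quota. The LP bounds underlying [5,6], however, are taken after deleting the nodes that lie far from some guessed part of an optimal tree (see also [10]). Their constraints therefore change with the costs.

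Cost-independent relaxations have been studied for the minimum knapsack problem, which is the PCSTP on a star with zero penalties. Carr et al. [11] showed that the exponentially many knapsack cover inequalities have gap 2. Bazzi et al. [12] obtained gap $2+\varepsilon$ in quasi-polynomial size by means of monotone circuits, and Fiorini et al. [13] developed a general procedure for strengthening a relaxation with a Boolean formula. We are not aware of a published cost-independent relaxation of polynomial size and bounded gap for the $k$-MST on general graphs.

In this paper, we show that the factor 2 can be restored, up to any fixed $\varepsilon>0$, in the presence of both a quota and penalties. The formulation has size polynomial in $n$ and $P$, or quasi-polynomial in $n$ alone. It is based on a disjunction, called a *cover split*, that draws a random node of the solution outside any set with too little prize. A bounded number of splits can replace the cost-dependent guessing of [6], and a single sorting network encodes the splits for all sets simultaneously. The result concerns the strength of formulations. It does not improve the best approximation ratios of algorithms, and the exponents are too large for computational use.

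Section 2 examines the cover inequalities and defines two strengthenings. Section 3 gives small formulations for cover splits. Section 4 proves a rounding bound by spanning and pruning, Section 5 derives the integrality gaps, and Section 6 closes with open questions.

## 2. The directed cut formulation and its cover inequalities

### 2.1. Model DCF

Let $A$ contain the two orientations of every edge, each with the cost of that edge. For $U\subseteq V$, let $\delta^+(U)$ be the set of arcs leaving $U$, and let $\delta(U)$ be the set of arcs with exactly one end in $U$. For a vector $a$, we write $a(U)=\sum_{j\in U}a_j$. We put $p_1=\gamma_1=0$ and $y_1=1$ throughout. In the variables $x=(y,z)$, the formulation of [2] is

$$\textbf{DCF:}\quad\text{Minimize}\quad f(x)=\sum_{(i,j)\in A}c_{ij}z_{ij}+\sum_{j\in V}\gamma_j(1-y_j)\tag{1}$$

subject to:

$$p\cdot y\ge Q,\tag{2}$$

$$z(\delta^+(W))\ge y_j,\quad\forall W\subset V,\ 1\in W,\ j\notin W,\tag{3}$$

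$$y\in\{0,1\}^V,\quad z\in\{0,1\}^A.\tag{4}$$

We denote its optimal value by $OPT$ and the feasible region of its LP relaxation by $K_{DCF}$. A relaxation $K$ has *gap at most* $\alpha$ if $OPT\le\alpha f(x)$ for all $x\in K$ and all $c,\gamma\ge0$. Most of our analysis uses only the following undirected consequence of (3):

$$z(\delta(U))\ge y_j,\quad\forall U\subseteq V\setminus\{1\},\ j\in U.\tag{5}$$

All polytopes below lie in the unit cube of the variables $x$. A *formulation* of a polytope $K$ is a linear system, possibly with auxiliary variables, that includes the bounds $0\le x\le1$ and projects onto $K$. Its *size* is the number of variables and constraints. We write $\operatorname{size}(K)$ for the size of the formulation at hand. By the max-flow min-cut theorem, (3) can be expressed with one flow per node, so $K_{DCF}$ has a formulation of polynomial size. The same applies to (5).

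### 2.2. Worst-case performance of the cover inequalities

Call $S\subseteq V$ *deficient* if its residual quota $R(S)=Q-p(S)$ is positive. The full family of cover inequalities is

$$z(\delta^+(S))\ge1,\quad\text{for all deficient }S\text{ with }1\in S.\tag{6}$$

The enhanced model of [2] contains those members of (6) in which $S$ is a breadth-first ball. It also contains

$$z_{ij}+z_{ji}\le y_j,\qquad z_{ji}\le\sum_{(l,j)\in A}z_{lj}=y_j,\qquad\forall(i,j)\in A,\ j\ne1.\tag{7}$$

The next example is modeled on a knapsack example of Faenza et al. [14].

**Proposition 1.** *Add to $K_{DCF}$ the constraints (6) and (7), and every inequality valid for the binary vectors $y$ satisfying (2). For infinitely many $n$, the gap is still at least $(\sqrt n-1)/3$, even on trees with unit prizes and zero penalties.*

**Proof.** Let $m\ge2$. Join the root to $2m$ leaves by edges of cost 1, and to a hub by an edge of cost $m$. Join the hub to $m^2-1$ further leaves by edges of cost 0. Then $n=(m+1)^2$, and for $Q=m$ we have $OPT=m$.

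Set $y_j=1/m$ for $j\ne1$. Set $z=1/m$ on the arcs directed away from the root, and $z=0$ on the others. This point satisfies (2), (3) and (7), and has value 3. A deficient set omits at least $m+1$ of the first $2m$ leaves, so (6) holds. Finally, (2) is a cardinality constraint here, so $y$ is a convex combination of its binary solutions. ■

### 2.3. Strengthening the cover inequalities

*Lifted cover inequalities.* Let $S$ be deficient, let $R=R(S)$, and let $W$ be any node set containing the root. A feasible tree either leaves $W$ or collects the residual quota in $W\setminus S$. Hence the inequality

$$\sum_{j\in W\setminus S}\min\{p_j,R\}\,y_j+R\,z(\delta^+(W))\ge R\tag{8}$$

is valid. For $W=S$ it is (6), and for $W=V$ it is the knapsack cover inequality of [11].

*Cover splits.* For a polytope $K$, put $K^j=\{x\in K:y_j=1\}$. Fix a tolerance $0\le\eta<1$. A *cover split* of $x=(y,z)$ over $K$, for a deficient set $S$, is a convex combination

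$$x=\sum_{j\notin S}\pi_jx^j,\qquad x^j\in K^j\text{ whenever }\pi_j>0,\tag{9}$$

whose weights satisfy

$$(1-\eta)R(S)\,\pi_j\le p_jy_j,\quad\forall j\notin S.\tag{10}$$

Thus (9) draws a node outside $S$ together with a point that uses it, and (10) prevents any node from being drawn too often. We denote by $C_\eta(K)$ the set of points of $K$ that have a cover split over $K$ for every deficient set.

Call $x$ *node-feasible* if $y$ is binary and satisfies (2). Every node-feasible $x\in K$ lies in $C_\eta(K)$: take $x^j=x$ and $\pi_j$ proportional to $p_jy_j$.

## 3. Small formulations for cover splits

For a polytope $K$, let $\operatorname{cone}(K)=\{(t,tx):t\ge0,\ x\in K\}\cup\{0\}$. It is described by $t\ge0$ and a formulation of $K$ whose right-hand sides are multiplied by $t$. This also gives Balas's formulation [15] of the convex hull of two polytopes. Its size is the sum of the two sizes plus a term linear in the dimension.

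### 3.1. A sorting network formulation

A *comparator* has two incoming wires and two outgoing wires, and the latter carry the OR and the AND of the incoming bits. A *sorting network* with $N$ inputs is an acyclic arrangement of comparators whose $s$th output is 1 exactly when at least $s$ inputs are 1. Ajtai et al. [16] constructed, in polynomial time, sorting networks in which every input–output path passes through at most $d=O(\log N)$ comparators.

Goemans [17] used these networks to describe the permutahedron. We use them differently, by applying the lifting of Sherali and Adams [18] along each path of the network.

**Proposition 2.** *Let $K$ be a polytope, $u\in\mathbb Z_+^V$, and $\kappa$ an integer with $1\le\kappa\le N=u(V)$. There is a polytope $K(u,\kappa)\subseteq K$ such that:*

*(i) it contains every $x\in K$ with $y$ binary and $u\cdot y\ge\kappa$;*

*(ii) whenever $u(S)<\kappa$, each of its points has a decomposition (9) with $(\kappa-u(S))\pi_j\le u_jy_j$ for all $j\notin S$;*

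*(iii) it has a formulation of size $(2N)^{O(1)}\operatorname{size}(K)$, constructible in time polynomial in $N$ and the length of the formulation of $K$.*

**Proof.** Take the network of [16] and give the label $j$ to $u_j$ of its input wires. A *route* is a path of wires from an input to an output. Its *scope* consists of its own wires and all wires of the comparators it passes through. An *assignment* is a 0-1 vector $a$ indexed by a subset of some scope. There are at most $N2^d$ routes, and a scope has at most $3d+1$ wires. Hence there are at most $N2^d3^{3d+1}=(2N)^{O(1)}$ assignments.

For each assignment $a$, introduce a vector $X[a]=(t[a],y[a],z[a])\in\operatorname{cone}(K)$. Call $a$ *forbidden* if it gives the value 0 to one of the first $\kappa$ outputs, or gives inconsistent values to the four wires of some comparator. Impose

$$X[\emptyset]=(1,x),\tag{11}$$

$$X[a]=X[a,\omega\mapsto0]+X[a,\omega\mapsto1]\quad\text{whenever the extensions of }a\text{ to a new wire }\omega\text{ are assignments},\tag{12}$$

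$$X[a]=0\quad\text{if }a\text{ is forbidden},\tag{13}$$

$$y_j[a]=a_\omega\,t[a]\quad\text{if }a\text{ is defined on an input }\omega\text{ labeled }j.\tag{14}$$

Let $K(u,\kappa)$ be the projection onto $x$. It lies in $K$ by (11), and (iii) holds. For (i), feed $y_j$ into the inputs labeled $j$. Set $X[a]=(1,x)$ if $a$ agrees with the resulting wire values, and $X[a]=0$ otherwise.

For (ii), feed the incidence vector of $S$ into the network, and let $\bar a$ be the resulting wire values. Call a wire $\omega$ *marked* under $a$ if $a_\omega=1$ and $\bar a_\omega=0$. Consider a comparator on which $a$ is consistent.

- If its OR wire is marked, then $\bar a$ vanishes on both incoming wires, and $a$ equals 1 on at least one of them.
- If its AND wire is marked, then $a$ equals 1 on both incoming wires, and $\bar a$ vanishes on at least one of them.

In either case an incoming wire is marked, and if both cases occur then both incoming wires are marked. Hence, for each comparator and each consistent valuation of its wires, we can fix a bijection between incoming and outgoing wires that matches every marked outgoing wire with a marked incoming wire. For inconsistent valuations, fix any bijection.

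A *trace* is a route, together with an assignment on its whole scope, such that the route follows the chosen bijection at every comparator. We claim that, for every output $s$ and every input $\omega$ labeled $j$,

$$\sum_{\text{traces ending at }s}X[a]=(1,x),\qquad\sum_{\text{traces starting at }\omega\text{ with }a_\omega=1}t[a]=y_j.\tag{15}$$

For the first identity, branch on the value of $s$ and walk backwards. At each comparator, branch on its unassigned wires and follow the resulting bijection. All wires examined so far lie in the scope of one route, so (12) preserves the sum at every branching. The leaves of this branching process are exactly the traces ending at $s$. For the second identity, walk forwards in the same way from the assignment $\omega\mapsto1$. The sum equals $t[\omega\mapsto1]$, which is $y_j$ by (11), (12) and (14).

Now let $u(S)<s\le\kappa$, and consider a trace ending at output $s$ with $X[a]\ne0$. Its assignment is not forbidden, so its last wire is marked. By the choice of the bijections, so is its first wire. The label $j$ of that wire therefore lies outside $S$, and $X[a]\in\operatorname{cone}(K^j)$ by (14).

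Average the first identity in (15) over these $\kappa-u(S)$ outputs, and group the terms by label. This gives (9). Since $u_j$ inputs carry the label $j$, the second identity gives $(\kappa-u(S))\pi_j\le u_jy_j$. ■

In particular, $K(p,Q)\subseteq C_0(K)$. The set $S$ enters only the analysis, so one formulation serves all deficient sets.

### 3.2. Prizes of unrestricted magnitude

Large prizes can be handled by separating large from small items, as in [12]. We use the theorem of Beimel and Weinreb [19] that a threshold function of at most $n$ variables with positive weights has a monotone circuit of fan-in 2 and depth $O(\log^2n)$. It therefore has a monotone formula of size $n^{O(\log n)}$.

Following [13], a monotone formula $\varphi$ defines a polytope $\varphi(K)\subseteq K$. One replaces each variable $y_j$ by $K^j$, each AND by an intersection, and each OR by the convex hull of a union. Induction on $\varphi$ gives three properties:

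- $\varphi(K)$ has a formulation of size $O(|\varphi|\operatorname{size}(K))$;
- it contains every $x\in K$ whose vector $y$ is binary and satisfies $\varphi$;
- if $\varphi$ is false on $S$, each of its points has a decomposition (9) using only indices that occur in $\varphi$.

**Proposition 3.** *For every polytope $K$ and $0<\eta<1$, there is a polytope $K'\subseteq C_\eta(K)$ that contains all node-feasible points of $K$ and has a formulation of size $n^{O(\log n)}\eta^{-O(1)}\log(2Q)\operatorname{size}(K)$.*

**Proof.** Let $m=\lceil n/\eta\rceil$. For each unit $\nu=2^i/m$, where $i=0,\ldots,\lfloor\log_2Q\rfloor$, put

$$p'_j=\lfloor p_j/\nu\rfloor=2mh_j+u_j,\qquad Q'=\lceil Q/\nu\rceil-n,$$

with integers $h_j\ge0$ and $0\le u_j<2m$. Every node-feasible point satisfies $p'\cdot y\ge Q'$.

Consider the at most $n$ integers $\tau\ge0$ for which $\kappa=Q'-2m\tau$ lies between 1 and $2mn$. For each of them, a node-feasible point satisfies $h\cdot y\ge\tau+1$ or $u\cdot y\ge\kappa$. Let $\varphi$ be the formula of [19] for the first condition, in the variables with $h_j>0$, and set

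$$K_{\nu,\tau}=\operatorname{conv}\big(\varphi(K)\cup K(u,\kappa)\big).$$

A term is omitted if its condition has no binary solution. The intersection $K'$ of all the $K_{\nu,\tau}$ has the stated size and contains all node-feasible points of $K$.

Let $S$ be deficient, and choose $\nu$ with $m\le R(S)/\nu<2m$. The integer $R'=Q'-p'(S)$ satisfies

$$0<(1-\eta)R(S)/\nu\le R(S)/\nu-n\le R'\le R(S)/\nu<2m.$$

For $\tau=h(S)$ we get $\kappa=R'+u(S)$, which lies in the required range.

A point of $K(u,\kappa)$ has a decomposition (9) with $R'\pi_j\le u_jy_j\le p'_jy_j$. Since $\varphi$ is false on $S$, a point of $\varphi(K)$ has a decomposition (9) that uses only nodes with $p'_j\ge2m>R'$. As $\pi_j\le y_j$ in any decomposition (9), this one also satisfies $R'\pi_j\le p'_jy_j$. The property is preserved by convex combinations, so it holds on $K_{\nu,\tau}$. Multiplying by $\nu$ gives (10). ■

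## 4. A span-and-prune bound

In this section we show that a fractional point can be rounded within a factor close to 2 if it meets the quota near nodes that it uses fully. This is the setting of Arora and Karakostas [6]. The argument builds on the growth process of [3], with a growing root as in [4], and on the threshold multiplier of [5] (see also [7,9]). We give a complete proof because we need a bound against a fractional point, with penalties and general prizes.

Throughout the section, $x=(y,z)$ satisfies (5), with $y\in[0,1]^V$ and $z\ge0$. We fix $\Delta>0$ and a set $H\ni1$ on which $y=1$. We let $W$ be the set of nodes at shortest-path distance at most $\Delta$ from $H$, and assume that

$$\sum_{j\in W}p_jy_j\ge Q.\tag{16}$$

Put $q_j=p_j$ for $j\in W$, and $q_j=0$ otherwise. A subtree $T$ of a given spanning tree is identified with its node set, and $c(T)$ denotes its edge cost. For $\lambda\ge0$, define

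$$\Phi_\lambda(T)=c(T)+2\gamma(V\setminus T)+2\lambda\,(Q-q(T)).\tag{17}$$

### 4.1. The growth process

Give node $j$ the budget $b_j=\gamma_j+\lambda q_j$ if $j\notin H$, and $b_j=\infty$ if $j\in H$. Each nonempty set $U\subseteq V$ has a variable $w_U$, initially zero. The *load* of an edge is the sum of $w_U$ over the sets $U$ containing exactly one of its ends. The edge is *tight* if its load equals its cost. The *surplus* of a set $Y$ is

$$\sigma(Y)=b(Y)-\sum_{U\subseteq Y}w_U.$$

At any time, the *clusters* are the components of the graph of tight edges, and a cluster is *active* if its surplus is positive. The variables of all active clusters grow at unit rate until $V$ is a single cluster. The cluster of the root is always active, so the process ends after finitely many merging and deactivation events. Unless a time is specified, $w$ and $\sigma$ denote final values.

No load exceeds the cost of its edge. The *positive* sets, those with $w_U>0$, form a laminar family and have nonnegative surplus. Considering the maximal positive subsets of $Y$ shows that $\sigma(Y)\ge0$ for every $Y$.

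Call $Y$ *neutral* if $\sigma(Y)=0$. Neutral sets avoid $H$. Since $\sigma$ is nonnegative and submodular on the subsets of $V\setminus H$, a union of neutral sets is neutral. In particular, the union $I_t$ of the clusters that are inactive at time $t$ is neutral. Moreover,

$$I_t\cap W=\emptyset\quad\text{for }t>\Delta.\tag{18}$$

Indeed, take a path of cost at most $\Delta$ from some $h\in H$ to $j\in W$. Until $j$ joins the cluster of $h$, which is always active, the total load of this path grows at rate at least 1.

We also have the dual bound

$$\sum_{U\not\ni1}w_U\le f(x)+\lambda\,(q(V)-Q).\tag{19}$$

To see this, let $m_U=\max_{j\in U}y_j$. By (5) and the bound on the loads, $\sum_{U\not\ni1}w_Um_U\le c\cdot z$. Since $\sigma\ge0$,

$$\sum_{U\not\ni1}w_U(1-m_U)=\int_0^1\sum_{U\subseteq\{j:\,y_j<\theta\}}w_U\,d\theta\le\sum_{j\notin H}b_j(1-y_j).$$

Adding these inequalities and using (16) gives (19).

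**Proposition 4.** *The final vector $w$ depends continuously on $\lambda$.*

**Proof.** Compare the runs for $\lambda$ and $\lambda'$, where $\lambda'\to\lambda$. Let $0=t_0<\cdots<t_m$ be the start and the event times of the first run. We show by induction that the two runs differ by $o(1)$ at time $t_i$.

Suppose this holds for some $i<m$, and let $\mathcal U$ be the set of clusters of the first run at time $t_i$. For $\lambda'$ close to $\lambda$, no edge between different members of $\mathcal U$ is tight in the second run at that time. Let $t'$ be the first time at which such an edge becomes tight in the second run, or $t_{i+1}$ if that is earlier. During $[t_i,t')$, the clusters of the second run refine $\mathcal U$. For $U\in\mathcal U$, its variables change on this interval as follows.

- A nonempty proper subset of $U$ is crossed by an edge whose slack is $o(1)$, so its variable gains $o(1)$.
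- If $U$ is inactive in the first run, its surplus is $o(1)$, so its variable gains $o(1)$.
- If $U$ is active in the first run, its surplus at time $t_i$ is at least $t_{i+1}-t_i-o(1)$. While this surplus is positive, some cluster inside $U$ grows. By the first item, the variable of $U$ gains $t'-t_i-o(1)$.

Thus the runs differ by $o(1)$ at time $t'$. In the first run, the slack of each edge between members of $\mathcal U$ is linear and positive on $[t_i,t_{i+1})$. Hence $t'=t_{i+1}-o(1)$, which completes the induction because all rates are at most 1.

At time $t_m$, every nonempty proper subset of $V$ is crossed by an edge with slack $o(1)$ in the second run. All later gains are therefore $o(1)$. ■

### 4.2. Choosing the spanning tree

A spanning tree $F$ is *compatible* if its edges are tight and every positive set is connected in $F$. One is obtained by running Kruskal's algorithm on the edges in the order in which they become tight. For compatible $F$, the surplus of a set $Y$ is the sum of the surpluses of the components of $F[Y]$. Hence the components of a neutral set are neutral.

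For $Z\subseteq V$, let $T(F,Z)$ be the smallest subtree of $F$ that contains $H\cup Z$ and has a neutral complement. It exists because $F$ itself qualifies and the qualifying subtrees are closed under intersection.

**Proposition 5.** *Let $F$ be compatible, $X=T(F,Z)$, and $T=T(F,X\cap W)$. Then $q(T)=q(X)$ and $\Phi_\lambda(T)\le2f(x)+|Z|\Delta$.*

**Proof.** We have $X\cap W\subseteq T\subseteq X$, so $q(T)=q(X)$.

Fix a time $t$ between events. Partition $V$ into *blocks*: the active clusters and the components of $F[I_t]$. Blocks of the second kind are called *idle*, and they are neutral. Every block is connected in $F$, so contracting the blocks turns $T$ into a tree. Let $a_t$ be the number of its active blocks, and $\ell_t$ the number of its idle blocks of degree 1. The block of the root is active, so the other idle blocks have degree at least 2. The degrees of the active blocks therefore sum to at most $2(a_t-1)+\ell_t$.

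Since the edges of $T$ are tight, integration over time gives

$$c(T)\le2\sum_{U\not\ni1,\ U\cap T\ne\emptyset}w_U+\int\ell_t\,dt.$$

Neutrality gives $b(V\setminus T)=\sum_{U\cap T=\emptyset}w_U$. Combining these relations with (19), we obtain

$$\Phi_\lambda(T)=c(T)+2b(V\setminus T)-2\lambda(q(V)-Q)\le2f(x)+\int\ell_t\,dt.$$

Let $Y$ be an idle block of degree 1. Then $T\setminus Y$ is a subtree that contains $H$ and has a neutral complement. By the minimality of $T$, the block $Y$ meets $W$. Thus (18) gives $\ell_t=0$ for $t>\Delta$.

It remains to show that $\ell_t\le|Z|$. Root $F$ at node 1, and let $Y^+$ consist of the node of $Y$ nearest the root and all its descendants. Because $Y$ has degree 1, we have $Y^+\cap T=Y\cap T\ne\emptyset$, and $Y^+$ is a component of the forest induced by the neutral set $Y\cup(V\setminus T)$. Hence $Y^+$ is neutral, and $X\setminus Y^+$ is a proper subtree of $X$ that contains $H$ and has a neutral complement. By the minimality of $X$, the set $Y^+$ meets $Z$.

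For different blocks $Y$, the sets $Y^+$ meet $T$ in disjoint nonempty sets. They are therefore not nested, and so they are disjoint. This proves $\ell_t\le|Z|$. ■

For a given $\lambda$, call a subtree *cheap* if it contains $H$ and satisfies $\Phi_\lambda(T)\le2f(x)+4\Delta$.

**Proposition 6.** *Either $OPT\le2f(x)$, or for some $\lambda\ge0$ a single spanning tree has cheap subtrees $T_1,T_2$ with $q(T_1)<Q\le q(T_2)$.*

**Proof.** For each $\lambda$, choose a compatible tree $F_\lambda$. Proposition 5 with $Z=\emptyset$ gives a subtree $T_\lambda\supseteq H$ with $\Phi_\lambda(T_\lambda)\le2f(x)$. If $q(T_0)\ge Q$, then $OPT\le2f(x)$. Suppose that $q(T_0)<Q$. For large $\lambda$, the bound on $\Phi_\lambda$ forces $q(T_\lambda)\ge Q$. Hence some $\lambda^*$ is a limit of multipliers of each kind.

There are finitely many trees, so we may pass to two sequences along which $(F_\lambda,T_\lambda)$ is constant. This gives pairs $(F^-,T^-)$ and $(F^+,T^+)$ with $q(T^-)<Q\le q(T^+)$. At $\lambda^*$, both subtrees are cheap, and both spanning trees are compatible by Proposition 4. Fix $\lambda=\lambda^*$.

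Weight each tight edge by the number of positive sets containing both its ends. A spanning tree has at most $|U|-1$ edges inside $U$, with equality exactly when $U$ is connected in it. Thus the compatible trees are the maximum-weight spanning trees of the tight graph. Consequently, $F^-$ can be transformed into $F^+$ by single edge exchanges through compatible trees.

Let $F,F'$ be consecutive trees in this sequence, and let $Z$ be the set of ends of the two exchanged edges. A superset of $Z$ induces equally many edges in $F$ and in $F'$, so it is connected in both or in neither. Hence $T(F,Z)=T(F',Z)$. Since $|Z|\le4$, Proposition 5 shows that $F$ and $F'$ have cheap subtrees with the same value of $q$.

Take the last tree of the sequence that has a cheap subtree with $q<Q$. If it is $F^+$, it also contains $T^+$. Otherwise, the value of $q$ that it shares with its successor is at least $Q$. ■

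### 4.3. Pruning to the quota

For an integer $k\ge0$, define

$$\alpha_k=2+2^{1-k},\qquad\beta_k=k+5+2^{2-k}.$$

**Proposition 7.** *Under the assumptions of this section, $OPT\le\alpha_kf(x)+\beta_k\Delta$ for every integer $k\ge0$.*

**Proof.** We may assume the second alternative of Proposition 6. Root the spanning tree at node 1. For $v\ne1$, let $e_v$ be the parent edge of $v$, and put $g_v=c_{e_v}-2\gamma_v-2\lambda q_v$. Up to a constant, $\Phi_\lambda(T)$ equals $g(T\setminus\{1\})$. Hence $T_1\cap T_2$ or $T_1\cup T_2$ is cheap, and we may assume that $T_1\subset T_2$. Choose such a nested pair with $|T_2\setminus T_1|$ minimum.

For $v\in T_2\setminus T_1$, let the *branch* $B_v$ consist of $v$ and its descendants in $T_2$. Then

$$g(B_v)<0\quad\text{whenever }B_v\ne T_2\setminus T_1.\tag{20}$$

Otherwise, $T_2\setminus B_v$ would be a cheap subtree strictly between $T_1$ and $T_2$, and it could replace one of them.

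In the rest of the proof, prizes are measured by $q$. Let $R=Q-q(T_1)$. Contract $T_1$ to a node $v_0$ of prize zero, whose branch is the whole contracted tree $T_2$. Starting with $v=v_0$ and $\rho=R$, perform the following rounds $i=0,\ldots,k$. They maintain $q(B_v)\ge\rho>0$.

**Step 1:** While $v$ has a child whose branch has prize at least $\rho$, replace $v$ by that child.

**Step 2:** If the branches of the children of $v$ have total prize less than $\rho$, select $v$ and all these branches, and stop.

**Step 3:** Otherwise, list these branches by nonincreasing prize. Let $B_u$ be the branch at which their cumulative prize first reaches $\rho$. Select $v$ and the branches preceding $B_u$.

**Step 4:** If $i=k$, also select $B_u$ and stop. If $i<k$, subtract the prize of the branches just selected from $\rho$, and set $v=u$.

By Step 1, every selected branch has prize less than the current $\rho\le R$, so (20) applies to it. For the same reason, $B_u$ is never first in the list. The new value of $\rho$ is at most $q(B_u)$, and hence at most the amount subtracted. Thus $\rho$ is at least halved in each completed round.

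The selected branches are disjoint, and their union $Y$ satisfies $g(Y)\le0$. Those selected in the last round have total prize less than $\rho$ if we stop in Step 2, and less than $2\rho$ if we stop in Step 4. Hence $q(Y)\le(1+2^{-k})R$. The selected nodes, including the nodes $v$, have total prize at least $R$.

The nodes selected in one round are connected by the edges $e_j$, $j\in Y$. They have positive prize, so one of them lies in $W$ and can be joined to $H\subseteq T_1$ at cost at most $\Delta$. Together with $T_1$, this gives a connected subgraph that meets the quota. Therefore

$$\begin{aligned}OPT&\le c(T_1)+2\gamma(Y)+2\lambda q(Y)+(k+1)\Delta+\gamma\big(V\setminus(T_1\cup Y)\big)\\&\le\Phi_\lambda(T_1)+2^{-k}\cdot2\lambda R+(k+1)\Delta.\end{aligned}$$

Since $2\lambda R\le\Phi_\lambda(T_1)\le2f(x)+4\Delta$, the result follows. ■

## 5. Worst-case performance of the strengthened relaxations

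Fix the costs and penalties, and assume that $OPT>0$. In each application below, we choose $k$ and $\Delta>0$ so that

$$L=(OPT-\beta_k\Delta)/\alpha_k>0.$$

We first show that a point of small value must obtain much of some residual quota far from the nodes that it uses fully.

**Proposition 8.** *Let $x$ be a point of the unit cube satisfying (5), with $y=1$ on a set $H\ni1$. Let $W$ be the set of nodes within distance $\Delta$ of $H$. If $f(x)/L<\theta\le1$, then $S=\{j\in W:y_j\ge\theta\}$ is deficient and*

$$\sum_{j\in W\setminus S}p_jy_j<\theta R(S).\tag{21}$$

**Proof.** Put $y'_j=\min\{1,y_j/\theta\}$ and $z'=z/\theta$. The point $x'=(y',z')$ satisfies (5), has $y'=1$ on $H$, and has value $f(x')\le f(x)/\theta<L$. By Proposition 7, it violates (16). That is, $p(S)+\theta^{-1}\sum_{j\in W\setminus S}p_jy_j<Q$. ■

### 5.1. Lifted cover inequalities

**Proposition 9.** *The relaxation obtained by adding all inequalities (8) to $K_{DCF}$ has gap at most 20.*

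**Proof.** Take $H=\{1\}$, $k=2$ and $\Delta=OPT/12$, so that $L=2\,OPT/15$. Let $x$ be a point of the relaxation. We may assume that $f(x)<L$. Choose $\theta$ with $f(x)/L<\theta\le1$, and take $S$ from Proposition 8.

For $0\le t\le\Delta$, let $W_t\subseteq W$ be the ball of radius $t$ about the root. Inequalities (8) and (21) give $z(\delta^+(W_t))\ge1-\theta$. An arc leaves $W_t$ for an interval of values of $t$ whose length is at most its cost. Hence $f(x)\ge\Delta(1-\theta)$. Letting $\theta$ decrease to $f(x)/L$, we get

$$1\le f(x)/\Delta+f(x)/L=19.5\,f(x)/OPT.\qquad■$$

### 5.2. Iterated cover splits

For $0<\varepsilon\le1$, set

$$k=\lceil\log_2(16/\varepsilon)\rceil,\qquad\eta=\varepsilon/16,\qquad r=\lceil64\beta_k/\varepsilon^2\rceil=O\big(\varepsilon^{-2}\log(2/\varepsilon)\big).\tag{22}$$

**Proposition 10.** *Let $K_0,\ldots,K_r$ be polytopes such that $K_0$ satisfies (5) and $K_{i+1}\subseteq C_\eta(K_i)$ for all $i<r$. Then $OPT\le(2+\varepsilon)f(x)$ for every $x\in K_r$.*

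**Proof.** Take $\Delta=\varepsilon\,OPT/(16\beta_k)$, so that $L=(1-\varepsilon/16)\,OPT/\alpha_k$. Fix $\xi>0$. We construct random pairs $(x_i,H_i)$, starting with $(x,\{1\})$, that have three properties: $x_i\in K_{r-i}$; the node variables of $x_i$ equal 1 on $H_i$; and the nodes of $H_i$ are pairwise more than $\Delta$ apart.

Given $(x_i,H_i)$ with $i<r$, let $\theta_i=f(x_i)/L+\xi$. If $\theta_i>1$, keep the same pair. Otherwise, take the sets $W$ and $S$ given by Proposition 8 for $x_i$, $H_i$ and $\theta_i$. Take a cover split of $x_i$ over $K_{r-i-1}$ for $S$. Draw $j$ with probability $\pi_j$, and let $x_{i+1}$ be the corresponding point $x^j$. Set $H_{i+1}=H_i\cup\{j\}$ if $j\notin W$, and $H_{i+1}=H_i$ otherwise. A variable equal to 1 keeps that value in every term of a convex combination within the unit cube, so the three properties are preserved.

By (10) and (21), the drawn node lies in $W$ with probability at most $\theta_i/(1-\eta)$. In both cases, therefore, the conditional probability that $H_i$ grows is at least $1-\theta_i/(1-\eta)$. Since $f$ is affine, $\mathbb E f(x_i)=f(x)$ for every $i$. Summing over the steps gives

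$$\mathbb E|H_r|-1\ge r\left(1-\frac{f(x)/L+\xi}{1-\eta}\right).\tag{23}$$

On the other hand, consider the balls of radius $t<\Delta/2$ about the nodes $h\in H_r\setminus\{1\}$. They avoid the root, so by (5) the point $x_r$ has arc values totaling at least 1 across each of them. The centers are more than $\Delta$ apart. By the triangle inequality, an edge $e$ is therefore cut for a set of pairs $(h,t)$ of total length at most $c_e$. Hence

$$(|H_r|-1)\,\Delta/2\le f(x_r).$$

Take expectations, combine with (23), and let $\xi\to0$. This yields

$$1\le\frac{f(x)}{(1-\eta)L}+\frac{2f(x)}{r\Delta}.$$

Finally, (22) gives

$$\frac{OPT}{(1-\eta)L}\le\frac{2+\varepsilon/8}{1-\varepsilon/8}\le2+\frac{3\varepsilon}{7},\qquad\frac{2\,OPT}{r\Delta}=\frac{32\beta_k}{\varepsilon r}\le\frac\varepsilon2.\qquad■$$

We can now state the main result.

**Theorem 1.** *Let $0<\varepsilon\le1$, and let $r=O(\varepsilon^{-2}\log(2/\varepsilon))$ be given by (22). For every connected graph $G$, nonnegative integer prizes $p$, and integer quota $1\le Q\le P$, there is a polytope $K\subseteq K_{DCF}$, depending only on $G,p,Q,\varepsilon$, that contains all binary solutions of Model DCF and satisfies*

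$$\frac{OPT}{2+\varepsilon}\le\min_{x\in K}f(x)\le OPT\qquad\text{for all }c,\gamma\ge0.$$

*It can be chosen to have either*

*(a) a formulation of size $(nP)^{O(r)}$, constructible in time $(nP)^{O(r)}$; or*

*(b) a formulation of size $(n^{\log n}/\varepsilon)^{O(r)}$, regardless of the magnitude of the prizes.*

**Proof.** Start with $K_0=K_{DCF}$. For (a), let $K_{i+1}=K_i(p,Q)$ be given by Proposition 2. It lies in $C_0(K_i)\subseteq C_\eta(K_i)$.

For (b), we use the fact that a monotone threshold function of at most $n$ variables has a representation with nonnegative integer weights and threshold at most $2^{O(n\log n)}$ [20]. Replace $(p,Q)$ by such a representation, which leaves the feasible trees unchanged. Then obtain $K_{i+1}$ from $K_i$ by Proposition 3.

In both cases, every step retains all node-feasible points and multiplies the size by the factor in the relevant proposition. Take $K=K_r$ and apply Proposition 10. ■

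**Remark 1.** The constant 2 in Proposition 10 cannot be lowered by using more rounds. Let $K_0$ be defined by (5) and the bounds. Take a cycle with unit costs, unit prizes and $Q=n-1$. The point with all $y_j=1$ and all $z_{ij}=1/4$ is node-feasible, so it survives every round. Its value is $n/2$, whereas $OPT=n-1$. This point violates (3), so the example does not apply when $K_0=K_{DCF}$.

### 5.3. The prize-collecting traveling salesman problem

In the metric case of the problem of Balas [1], $G$ is complete and $c$ satisfies the triangle inequality. A solution is a tour through the root that meets the quota, where a tour on two nodes uses its edge twice. Its value is its length plus the penalties of the omitted nodes.

**Proposition 11.** *For $0<\varepsilon\le1$, this problem has relaxations of the sizes given in Theorem 1, independent of the costs and penalties, with gap at most $2+\varepsilon$ for all metric costs and nonnegative penalties.*

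**Proof.** Let $\chi_e\in[0,2]$ be the edge variables. Require that, for $j\in U\subseteq V\setminus\{1\}$, their sum over the edges crossing $U$ be at least $2y_j$. In the coordinates $z_{ij}=z_{ji}=\chi_{\{i,j\}}/4$, this defines a polytope $K_0$ that satisfies (5) and has a formulation of polynomial size. Tours are node-feasible, so they survive both constructions in the proof of Theorem 1.

In these coordinates, the tour objective is the function $f$ for the edge costs $2c$. By Proposition 10, each $x\in K_r$ admits a feasible tree $T$ with $2c(T)+\gamma(V\setminus T)\le(2+\varepsilon)f(x)$. Doubling and shortcutting $T$ gives a tour on the same nodes of length at most $2c(T)$. ■

## 6. Conclusion

We have studied how well the quota of the PCSTP can be expressed by constraints that ignore the costs and penalties. The cover inequalities alone leave an unbounded gap, while their lifted form has a constant gap. A bounded number of cover splits gives gap $2+\varepsilon$ on every graph. For fixed $\varepsilon$, the resulting formulation has polynomial size when the prizes are polynomially bounded integers, and quasi-polynomial size in general.

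Two questions remain open here. The first is whether cover splits applied to the directed formulation give a gap below 2, since the proof of Proposition 10 uses only undirected cuts. The second is the exact gap of the lifted inequalities (8), for which we have not tried to optimize the constant 20. These inequalities need no auxiliary variables, so they could also be tested in a row-generation method such as that of [2].
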